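\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\AG}{\mathcal{A}}
\newcommand{\FI}{\mathcal{F}}
\newcommand{\VF}{\mathcal{V}}
\newcommand{\VFP}{\mathcal{V}^+}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\point}[1]{\smallskip\noindent$\blacktriangleright$ \textit{#1}}

\title{Time-Independent Regret for Matching Markets with Interviews\\ via the Last Estimation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching market with interviews, agents and firms learn their preferences from a few noisy screenings per round. Mirfakhar, Wang, Xu, Beyhaghi and Hajiesmaili showed that two or three interviews per round give regret independent of the horizon, both with a central allocator and under anonymous decentralized feedback. We give a short, self-contained proof of this result. It pays for every round up to the last estimation error and then lets the market recover once. The bounds improve as well. With $n$ agents, $m$ firms and minimum gap $\Delta$, the vacancy-only guarantee drops from $O(n^4m^2\Delta^{-2})$ to $O(m\Delta^{-2}\log m+n^2)$. We obtain every original upper bound except one refinement of the gap parameter for structured markets. We show that this refinement is false as printed, and prove it after a small change to the firms' rule.
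\end{abstract}

\section{Introduction}\label{sec:intro}

Two-sided matching markets describe hiring, admissions and many online platforms. There are $n$ agents and $m\ge n$ firms, and a matching is \emph{stable} when no agent and firm prefer each other to what they currently have~\cite{GS}. If preferences must be learned from the rewards of realized matches, the known regret guarantees grow at least logarithmically with the horizon~\cite{LMJ,LRMJ,MSM}.

\head{Interviews and uncertain firms.}
Mirfakhar et al.~\cite{source} add cheap interviews, in the spirit of queried hints~\cite{hints}. Firms in their model also learn, and may leave a position vacant to undo a mistake. Their main result is that the dependence on the horizon then disappears. It is stated in three forms: for a central allocator (their Theorem~3.1), for agents who see only vacancies (Theorem~4.1), and for uncoordinated agents who see anonymous hiring changes (Theorem~4.2). We know of no other proof of these theorems.

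\head{A guiding question and the technical challenge.}
The analysis in~\cite{source} counts the rounds in which some estimated list is wrong. Each such round may disrupt a decentralized market, so restarts must be charged to errors and a recovery cost is paid for each error. \emph{Is it necessary to follow the market between errors?} It is not. A maximal inequality shows that the \emph{last} error comes early, and we give up all rounds before it. This leaves
\[
\text{regret}\ \le\ \E[\text{time of the last error}]+\E[\text{cost of one recovery}].
\]
The recovery starts from an unknown state, but it involves no statistics. It is controlled by one property of the firms' rule: a firm that has not been vacant since rejecting an agent still employs someone it ranks at least as high.

\begin{table}[t]
\centering\small
\caption{Regret per agent. Here $\delta$ is the smallest gap to a stable partner, $\Delta\le\delta$ is the smallest gap overall, and $q=\lambda(1-\lambda)^{n-1}$. The bound marked $\dagger$ fails for the original algorithm (Proposition~\ref{prop:counter}). The bound marked $\ddagger$ is for firms that are certain or that freeze their lists while agents update.}
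\label{tab:summary}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Market & Stated in~\cite{source} & Proved here\\
\midrule
Centralized & General & $O(nm^2\delta^{-2})$ & $O(m\delta^{-2}\log m)$\\
\midrule
Coordinated & General & $O(n^4m^2\Delta^{-2})$ & $O(m\Delta^{-2}\log m+n^2)$\\
 & $\alpha$-reducible & $O(n^3m^2\delta^{-2})^{\dagger}$ & $O(m\delta^{-2}\log m+n^2)^{\ddagger}$\\
\midrule
Coordination-free & $\alpha$-reducible & $O(n^3m^2\delta^{-2})$ & $O(m\delta^{-2}\log m+n^2)$\\
 & General & $O(n^5m^4\Delta^{-2}q^{-n^4m-nm})$ & $O(m\Delta^{-2}\log m+n^3q^{-2n^2(n+1)})$\\
\bottomrule
\end{tabular}
\end{table}

\head{Contributions.}
Table~\ref{tab:summary} compares the guarantees.

\point{One short argument for all settings.}
The only outside results we use are Hoeffding's lemma, Ville's inequality and the Gale--Shapley theorem. We need no count of restarts, no analysis of deferred acceptance under changing lists, and no external theorem on paths to stability. Under vacancy-only feedback, a single proof covers structured and general markets (Theorem~\ref{thm:coord}).

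\point{Stronger bounds.}
The costs of learning and of recovery now add, where before they multiplied. The centralized bound also rules out the conjectured optimality of the rate $nm^2$ (Appendix~\ref{app:lower}).

\point{One necessary correction.}
The $\alpha$-reducible case of \cite[Theorem~4.1]{source} is stated with the gap $\delta$. In that form it cannot be proved, because near-ties among a firm's other applicants can force exponentially many restarts (Proposition~\ref{prop:counter}). For the unchanged algorithm, we prove it with the firms' gaps taken over all pairs of agents. We prove it with $\delta$ itself when firms, like agents, freeze their lists during updating phases. No upper bound depends on the counterexample.

\smallskip
Appendix~\ref{app:related} credits the earlier ideas that the proofs use.

\section{Model and Preliminaries}\label{sec:model}

The model is that of~\cite{source}. There is a set $\AG$ of $n$ agents and a set $\FI$ of $m\ge\max\{n,2\}$ firms. The \emph{options} of a participant $p$ are the members of the other side. An interview with option $o$ gives $p$ a fresh independent signal from a fixed distribution on $[0,1]$ with mean $u_{p,o}$. The means of each participant are distinct and define its \emph{true list}. Its \emph{current list} in round $t$ sorts the options by the empirical means of the signals from earlier rounds. A \emph{certain} firm uses its true list instead. Unsampled options have estimate $0$ and ties go to the smaller index, although no upper bound uses these two conventions.

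\head{Decision Process.}
In each round, agents interview firms and then apply. A firm with applicants either admits the best of them in its current list or \emph{defers} and stays vacant. We say that an applicant is \emph{rejected} only when the firm hires someone else. An agent $a$ hired by $f$ receives a reward of mean $u_{a,f}$, and an unmatched agent receives $0$. Agents then observe one of two signals. The first is the set $\VF(t)$ of vacant firms. The second is the set $\VFP(t)$ of firms that are vacant or whose hire differs from that of round $t-1$.

\head{Regrets and Gaps.}
The optimal regret $\overline R_a(T)$ is $T$ times the mean of $a$'s best stable partner, minus the reward $a$ collects in $T$ rounds. The pessimal regret $\underline R_a(T)$ uses the worst stable partner. In expectation, each is at most the number of rounds in which $a$ is unmatched or matched below its benchmark. In particular, $\E[\underline R_a(T)]$ is at most the expected number of rounds whose matching is unstable.

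Let $\mu^*$ be the agent-optimal stable matching, and put
\[
\delta_p=\min_{o\ne\mu^*(p)}|u_{p,o}-u_{p,\mu^*(p)}|\quad(p\text{ matched in }\mu^*),
\qquad
\Delta_p=\min_{o\ne o'}|u_{p,o}-u_{p,o'}|.
\]
An empty minimum is $1$. Write $\delta$ and $\Delta$ for the minima over participants, and use a subscript $\AG$ or $\FI$ for the minimum over one side. Thus $\delta$ is the gap written $\min\{\overline\Delta_{\AG},\underline\Delta_{\FI}\}$ in~\cite{source}, and $\Delta$ is the gap used there for general markets.

\head{$\alpha$-Reducible Markets.}
A market is \emph{$\alpha$-reducible} if each submarket with both sides nonempty has an agent and a firm that rank each other first~\cite{Clark,MSM}. Removing such pairs one at a time gives $(a_1,f_1),\dots,(a_n,f_n)$, where $a_j$ and $f_j$ are mutual first choices once the earlier pairs are gone. Whenever a profile of lists admits such a sequence, induction on $j$ shows that these pairs form its only stable matching. The set $\HH_j$ of firms that $a_j$ prefers to $f_j$ lies in $\{f_1,\dots,f_{j-1}\}$.

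\subsection{Algorithmic Preliminaries}

\noindent\textbf{Deferred acceptance.}
Fix a profile of lists. In each step, every agent applies to the best firm that has not yet rejected it, and every firm rejects all but its best applicant. The Gale--Shapley theorem~\cite{GS} says that the first step without rejections yields a stable matching, and that this matching gives every agent its best stable partner.

\head{Round-robin interviews.}
In every round $t$, the agent with index $i$ interviews the firm with index $((t+i)\bmod m)+1$. Its remaining one or two interviews are with the firms selected by its application rule, if any. So every pair meets at least once in any $m$ consecutive rounds.

We draw all signals in advance. Each ordered pair $(p,o)$ has an i.i.d.\ \emph{stream}, and its $k$th interview reveals the $k$th entry. The next lemma, proved in Appendix~\ref{app:last}, is our only statistical step.

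\begin{lemma}[Last error]\label{lem:last}
Let $x\in(0,1]$, and let $P$ be a set of participants with $Q\ge1$ streams in total. There is a random integer $\tau\ge1$, determined by the streams alone, with
\[
\E[\tau]\le m+2mx^{-2}\ln(2eQ),
\]
such that in every round after $\tau$, each $p\in P$ correctly orders any two options whose means differ by at least $x$.
\end{lemma}

When $P$ contains everyone, we call this time $\tau(x)$. Its mean is at most
\[
L(x)\doteq m+2mx^{-2}\ln(4enm)=O(mx^{-2}\log m).
\]

\section{Centralized Learning}\label{sec:central}

In each round, the allocator of~\cite{source} runs deferred acceptance on the current lists and sends each agent to the resulting firm. Firms do not defer.

\begin{theorem}\label{thm:central}
In every market, the centralized algorithm satisfies $\E[\overline R_a(T)]\le L(\delta)$ for all $a$ and $T$.
\end{theorem}

\begin{proof}
We apply the valid-ranking argument of~\cite{LMJ} to a round after $\tau(\delta)$. If an agent currently ranks $f$ above its partner in $\mu^*$, then it truly prefers $f$. By stability, $\mu^*$ matches $f$ to someone whom $f$ truly prefers, and hence currently ranks higher. So $\mu^*$ is stable for the current lists. Deferred acceptance therefore gives $a$ a firm that it currently ranks at least as high as $\mu^*(a)$, and this comparison is also correct. Only the first $\tau(\delta)$ rounds can contribute positive regret.
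\end{proof}

\section{Decentralized Learning}\label{sec:decentral}

We first record two properties of the firms' policy, and then apply them under each kind of feedback.

\subsection{The Firms' Rejection Policy}

Each firm keeps a \emph{record} of the agents it has rejected since it was last vacant. It defers exactly when its current list puts someone on the record above its best applicant \cite[Equations~(6)--(7)]{source}. The initial record may be arbitrary.

\begin{lemma}\label{lem:firm}
Every firm $f$ that follows this policy has the following properties.
\begin{enumerate}
\item[(i)] If $f$ rejects $a$ in round $r$ and hires in every round of $[r,t]$, then its hire in round $t$ is not below $a$ in its round-$t$ list.
\item[(ii)] If $f$ is vacant in round $t-1$, it does not defer in round $t$. Nor does it defer if its hire $b$ from round $t-1$ applies again and nobody has overtaken $b$ in its list.
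\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $t=r$, the hire is the best applicant. If $t>r$, then $a$ is on the record and $f$ did not defer.

(ii) A vacancy empties the record. After $b$ is hired, nobody on the record is above $b$. This holds for old entries because $f$ did not defer, and for new entries because $b$ was the best applicant. In round $t$ the best applicant is at least as high as $b$.
\end{proof}

\subsection{Coordinated Learning with Vacancy-Only Feedback $\VF(t)$}\label{sec:coord}

\noindent\textbf{Algorithmic Design.}
Algorithm~7 of~\cite{source} runs in \emph{epochs}. At the start of an epoch, each agent forgets past rejections and takes a snapshot of its current list. During the epoch it \emph{crosses out} every firm that rejects it.

\point{Updating.}
For $3n^2$ rounds, each agent applies to the best uncrossed firm in its snapshot. It then commits to the best firm in the snapshot that is still uncrossed.

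\point{Committing.}
An agent abstains if its committed firm is not the best uncrossed firm in its current list, or if a firm has deferred on its application during this epoch. Otherwise it applies to its committed firm. We call a committing round \emph{quiet} if all agents are hired. Everyone can see this, since it means $|\VF(t)|=m-n$.

\point{Switching.}
The first committing round that is not quiet is followed by an \emph{idle} round, in which nobody applies. Then a new epoch begins.\footnote{In the pseudocode of~\cite{source}, every agent abstains in the very round $t$ for which $|\VF(t)|>m-n$. Since $\VF(t)$ is revealed only at the end of that round, we place the common abstention one round later. Our proofs work with either timing. Appendix~\ref{app:idle} shows why the common abstention is needed.}

\smallskip
We also consider a variant in which firms \emph{freeze}: throughout an updating phase, they use their lists from the start of the epoch. They can follow the phases from $\VF(t)$, as the agents do.

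\head{Regret Guarantee.}
Parts (a) and (b) below concern the original algorithm.

\begin{theorem}\label{thm:coord}
The coordinated algorithm satisfies
\[
\E[\underline R_a(T)]\le L(x)+6n^2+2
\]
for all $a$ and $T$, in each of the following cases:
\begin{enumerate}
\item[(a)] the market is arbitrary and $x=\Delta$;
\item[(b)] the market is $\alpha$-reducible and $x=\min\{\delta_{\AG},\Delta_{\FI}\}$;
\item[(c)] the market is $\alpha$-reducible, firms are certain or freeze, and $x=\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau=\tau(x)$. In all three cases, the lists formed after $\tau$ satisfy:
\begin{enumerate}
\item[(P1)] every comparison between a partner in $\mu^*$ and another option is correct;
\item[(P2)] each firm uses one list throughout any updating phase that starts after $\tau$;
\item[(P3)] for any profile of such lists, every stable matching is truly stable, and the agent-optimal one is $\mu^*$.
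\end{enumerate}
Indeed, (P1) holds because $x\le\delta$, and (P2) because the firms' lists are true or frozen. In case (a), (P3) holds because all lists are true. In cases (b) and (c), (P1) makes the pairs $(a_j,f_j)$ successive mutual first choices, so $\mu^*$ is the only stable matching.

Within an epoch, and until someone abstains, an agent leaves a firm only when that firm hires another agent. Hence
\begin{equation}\label{eq:keep}
\text{a firm that has an applicant keeps having one.}
\end{equation}
In particular, the firms crossed out by an agent all have other applicants, so there are at most $n-1$ of them.

\emph{Every quiet round after $\tau$ is stable.}
If a round is quiet, nobody has abstained in the epoch so far. No firm has deferred in it either, since its applicants would now be unmatched. By~\eqref{eq:keep}, a firm that rejected someone in this epoch has hired in every round since. Suppose that an agent currently ranks $f$ above its own firm. As the agent did not abstain, it has crossed out $f$. By Lemma~\ref{lem:firm}(i), $f$ currently prefers its own hire. The matching is therefore stable for the current lists, and truly stable by (P3).

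\emph{An epoch that starts after $\tau$ never ends.}
Such an epoch follows an idle round, in which all firms are vacant. By Lemma~\ref{lem:firm}(ii) and (P2), no firm defers during the updating phase, which is thus ordinary deferred acceptance. There are at most $n(n-1)<3n^2$ rejections, so by (P3) the phase ends with $\mu^*$ realized. Each agent has crossed out exactly the firms above its partner. By (P1), the partner remains its best uncrossed firm forever. By (P1) and Lemma~\ref{lem:firm}(ii), no firm defers later. Hence all committing rounds are quiet.

After $\tau$, the epoch in progress has at most $3n^2+2$ rounds that are not quiet. The next epoch, if there is one, has $3n^2$ and is the last. So at most $\tau+6n^2+2$ rounds are unstable.
\end{proof}

\subsection{Coordination-Free Learning with Hiring-Change Feedback $\VFP(t)$}\label{sec:free}

\noindent\textbf{Algorithmic Design.}
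A firm $f$ is \emph{closed} for $a$ in round $t$ if it has rejected $a$, most recently in round $r<t$, and $f\notin\VFP(s)$ for all $s\in[r,t)$. Otherwise it is \emph{open}. A closed firm has kept the same hire since the rejection, so Lemma~\ref{lem:firm}(i) gives:
\begin{equation}\label{eq:closed}
\text{if $f$ is closed for $a$ in round $t$, then in round $t-1$ it hired an agent it ranked above $a$.}
\end{equation}
Thus at most $n-1$ firms are closed for $a$. The \emph{target} of $a$ is the best open firm in its current list.

\point{Two interviews} \cite[Algorithm~3]{source}.
Each agent applies to its target.

\point{Three interviews} \cite[Algorithm~9]{source}.
Each agent interviews its target and its \emph{home}, the firm carried over from the previous round, and it always applies to its home. Independently, with probability $\lambda\in(0,1)$, it \emph{explores}: it also applies to its target, and takes the target if admitted. A firm whose offer is declined is vacant. The next home is the firm that hired the agent. If no firm did, it is any one of the firms to which the agent just applied.\footnote{The home is written $f^{\mathtt{apply}}_a(t-1)$ in~\cite{source}, although this is a set after a double application. Our reading follows the purpose stated there, which is to let an agent keep its match while trying another firm.} Initial homes are arbitrary.

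\head{Regret Guarantee.}
Put $q=\lambda(1-\lambda)^{n-1}$ and $\ell=2n^2(n+1)$.

\begin{theorem}\label{thm:free}
The following hold for every $T$.
\begin{enumerate}
\item[(a)] In an $\alpha$-reducible market, the two-interview algorithm satisfies, for every $i$,
\[
\E[\underline R_{a_i}(T)]\le\sum_{j\le i}(|\HH_j|+2)
+O\Bigl(m\log(2m)\max_{j\le i}\delta_{a_j}^{-2}+m\log(2n)\max_{j\le i}\delta_{f_j}^{-2}\Bigr).
\]
\item[(b)] In every market, the three-interview algorithm satisfies $\E[\underline R_a(T)]\le L(\Delta)+1+\ell q^{-\ell}$ for every $a$.
\end{enumerate}
\end{theorem}

Part (a) implies the agent-specific bound of \cite[Theorem~4.2]{source}, namely
\[
O\Bigl(\bigl(1+\textstyle\sum_{j\le i}|\HH_j|\bigr)\bigl(1+\sum_{j\le i}(m^2\delta_{a_j}^{-2}+nm\,\delta_{f_j}^{-2})\bigr)\Bigr).
\]
Part (b) implies its general-market bound, because $\ell\le4n^3$ and $\ell\le n^4m+nm$. We prove (a) here and (b) in Appendix~\ref{app:general}.

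\begin{proof}[Proof of Theorem~\ref{thm:free}(a)]
Apply Lemma~\ref{lem:last} to $\{a_1,\dots,a_i\}$ with $x=\min_{j\le i}\delta_{a_j}$, and to $\{f_1,\dots,f_i\}$ with $x=\min_{j\le i}\delta_{f_j}$. These sets have at most $m^2$ and $n^2$ streams. Let $s_0$ be the larger of the two times, so that $\E[s_0]$ is bounded by the $O(\cdot)$ term. After $s_0$, these $2i$ participants compare their partners correctly with all other options. Put $s_j=s_{j-1}+|\HH_j|+2$. It suffices to show, by induction on $j\le i$, that $f_j$ hires $a_j$ in every round after $s_j$.

Let $s=s_{j-1}$. After round $s$, the agents $a_1,\dots,a_{j-1}$ apply to their own partners, so $f_j$ ranks none of its applicants above $a_j$. By~\eqref{eq:closed}, $f_j$ is open for $a_j$ from round $s+2$ on. From then on, $a_j$ applies to an open firm of $\HH_j$ if there is one, and to $f_j$ otherwise.

The firms of $\HH_j\subseteq\{f_1,\dots,f_{j-1}\}$ stay out of $\VFP$ from round $s+2$ on. Hence none of them reopens, and each application by $a_j$ closes one. From round $s+2+|\HH_j|=s_j$ on, $a_j$ therefore applies to $f_j$ and is its best applicant. In round $s_j$, the firm hires $a_j$ or is vacant. By Lemma~\ref{lem:firm}(ii), it hires $a_j$ in every later round.
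\end{proof}

\head{Conclusion.}
Round-robin interviews make the estimates settle whatever the market does, and deferral keeps outdated rejections from persisting. These two facts separate learning from matching and give time-independent regret in each setting. We do not know whether the three-interview algorithm has polynomial regret in general markets.

\appendix

\section{Deferred Proof from Section~\ref{sec:model}}\label{app:last}

We use two standard facts. Hoeffding's lemma~\cite{Hoeffding} says that $\E[e^{\theta(X-\E X)}]\le e^{\theta^2/8}$ for $X\in[0,1]$ and real $\theta$. Ville's inequality~\cite{Ville} says that a nonnegative supermartingale started at $1$ ever reaches $c>0$ with probability at most $1/c$.

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Fix a stream with mean $u$, and let $\bar X_k$ be the average of its first $k$ entries. For either sign, $\exp(\pm2xk(\bar X_k-u)-kx^2/2)$ is a supermartingale started at $1$. If $|\bar X_k-u|\ge x/2$ for some $k\ge s$, one of the two reaches $e^{sx^2/2}$. This has probability at most $2e^{-sx^2/2}$.

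Let $K$ be the least $s\ge1$ such that all $Q$ streams satisfy $|\bar X_k-u|<x/2$ for all $k\ge s$. By a union bound,
\[
\E[K]=1+\sum_{s\ge1}\Pr(K>s)\le1+\int_0^\infty\min\{1,\,2Qe^{-sx^2/2}\}\,ds=1+2x^{-2}\ln(2eQ).
\]
Take $\tau=mK$. After round $\tau$, every pair has had at least $K$ interviews, however the other interviews were chosen. So every estimate of every $p\in P$ has error less than $x/2$.
\end{proof}

\section{Deferred Proof from Section~\ref{sec:free}: General Markets}\label{app:general}

The proof shows that an agent who explores alone soon plays a best response. It then orders the best responses in two phases, as Ackermann et al.~\cite{AGMRV} do.

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
Condition on the streams. This fixes $\tau=\tau(\Delta)$ and leaves the exploration coins independent. Consider only rounds $t\ge\tau+2$. All lists are true in rounds $t-1$ and $t$, and every hire applies again. By Lemma~\ref{lem:firm}(ii), no firm defers.

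Let $h(a)$ be the home of $a$, and call $a$ a \emph{resident} of $h(a)$. A firm is \emph{barred} for $a$ if it has a resident whom it prefers to $a$. Let $\beta(a)$ be $a$'s best unbarred firm. It depends only on the other agents' homes. It is among $a$'s top $n$ firms, since at most $n-1$ are barred. By~\eqref{eq:closed}, closed firms are barred, so $\beta(a)$ is open. Hence
\begin{equation}\label{eq:target}
\text{the target of $a$ is either $\beta(a)$ or a barred firm.}
\end{equation}

\emph{The state $h=\beta$ is stable and permanent.}
In this state no two agents share a home, since that firm would be barred for one of them. Every firm that $a$ prefers to $h(a)$ is barred, so $h$ is a stable matching. By~\eqref{eq:target}, every application away from home is refused. So $h$ is realized in this and every later round, whatever the coins.

\emph{If only $a$ explores, it is hired by $\beta(a)$ within $n+1$ rounds.}
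Call such a stretch of rounds, ending with that hire, a \emph{turn} of $a$. During it the other homes do not change, and each firm barred for $a$ hires the same resident in every round. From the second round on, a rejection therefore closes such a firm for the rest of the turn. After at most $1+(n-1)$ failed rounds, \eqref{eq:target} makes $\beta(a)$ the target, and it admits $a$.

\emph{From any state, some sequence of at most $2n^2$ turns reaches $h=\beta$.}
Call an agent \emph{seated} if it is the best resident of its home. First, while some seated agent has $h(a)\ne\beta(a)$, give it a turn. Its home strictly improves and lands in its top $n$, and no other home changes. This phase ends within $n^2$ turns, and then all seated agents have $h(a)=\beta(a)$.

Second, while some agent is unseated, give it a turn. Its old home keeps its best resident, and it becomes the best resident of $\beta(a)$. So no firm's best resident gets worse, and barred firms stay barred. It follows that all seated agents still have $h(a)=\beta(a)$. An agent displaced from a firm is barred from it for the rest of the phase. Each agent therefore moves at most once to each of its top $n$ firms. This phase also ends within $n^2$ turns, with everyone seated and $h=\beta$.

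This schedule takes at most $\ell=2n^2(n+1)$ rounds. In each round it names one agent, as a function of the past, and that agent explores alone with probability $q$. So each block of $\ell$ rounds reaches $h=\beta$ with conditional probability at least $q^\ell$. The expected number of unstable rounds is at most $\tau+1+\ell q^{-\ell}$. Averaging over the streams completes the proof.
\end{proof}

\section{Optimality and Limits of the Results}

\subsection{The Centralized Bound}\label{app:lower}

A per-agent lower bound of order $nm\delta^{-2}$ is asserted in \cite[Appendix~I.1]{source}, together with the conjecture that the rate $nm^2$ is optimal. Theorem~\ref{thm:central} gives $O(m\delta^{-2}\log m)$ on every instance. This refutes the conjecture, and it also rules out the asserted lower bound when $n/\log m\to\infty$.

\subsection{The Gap Parameter in the Coordinated Bound}

The $\alpha$-reducible case of \cite[Theorem~4.1]{source} would give regret $O(n^3m^2\delta^{-2})$ for uncertain firms that do not freeze. However, a firm may reverse its order of two nearly tied applicants before its stable partner arrives. It then defers and forces a restart, although every comparison with a stable partner is correct.

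\begin{proposition}\label{prop:counter}
Suppose that firms are uncertain and do not freeze. There are $\alpha$-reducible markets with $n$ arbitrarily large, $m=3n^2+2$ and $\delta\ge1/m$ in which the coordinated algorithm has $\sup_T\E[\underline R_a(T)]\ge e^{\Omega(\sqrt n)}$ for some agent $a$.
\end{proposition}

\begin{proof}
\emph{The market.}
Fix a large integer $J$. Take agents $z_1,\dots,z_{10}$ and firms $d_1,\dots,d_{10}$. For each \emph{scale} $K\in\{1,3,\dots,3^{J-1}\}$, add $J$ gadgets, each with its own agents $a,b,c$ and firms $g,g_b,g_c$. Then $n=10+3J^2$. Give these $n$ firms the indices $n+13,\dots,2n+12$, and fill the other indices up to $m$ with dummy firms.

Place all agent--firm pairs in a single order. The pairs $(z_r,d_r)$ come first. Next, gadget by gadget, come
\[
(a,d_1),\dots,(a,d_{10}),\ (a,g),\ (c,g),\ (b,g),\ (b,g_b),\ (c,g_c).
\]
All other pairs follow in any order. Let this order induce every true list. The first pair of any submarket consists of mutual first choices, so the market is $\alpha$-reducible. Its stable pairs are $(z_r,d_r)$, $(a,g)$, $(b,g_b)$ and $(c,g_c)$.

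Each participant other than the firms $g$ receives the constant signal $1-(k-1)/m$ from its $k$th choice. A firm $g$ of scale $K$ receives $1$ from $a$, and distinct constants below $1/2$ from agents outside its gadget. From $b$ and $c$ it receives, respectively,
\[
\tfrac12+\tfrac14(1-\eta)\xi\qquad\text{and}\qquad\tfrac12+\tfrac14(1+\eta)\xi,
\qquad\text{where }\eta=\tfrac{2}{11K}.
\]
Each $\xi$ is a fresh Bernoulli variable of mean $1/(42K)$. The means agree with the true lists, and $\delta\ge1/m$.

Call a gadget \emph{lucky} if each of its two random streams has exactly one success among its first $42K$ entries, and that success lies among the first $K$. Gadgets are lucky independently, each with probability at least $(42e)^{-2}$. For large $J$, every scale has a lucky gadget with probability at least $1-J(1-(42e)^{-2})^J\ge1/2$. Assume this event. We show by induction that in each of the epochs $0,1,\dots,3^J-1$, the first committing round is not quiet. Each of these epochs then lasts exactly $m$ rounds.

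\emph{Epoch $0$.}
All snapshots order the firms by index, so agents apply only to the first $n$ firms, which are dummies. Round-robin interviews with non-dummy firms fall in rounds $12,\dots,2n+10$. Thus $z_1$ discovers $d_1$ while updating, and abstains in the first committing round. After this epoch, all lists are true except possibly for each $g$'s order of $b$ and $c$.

\emph{Epoch $k\ge1$.}
All earlier epochs have length $m$, so the round-robin schedule is the same as in epoch $0$. Number the rounds within the epoch, and fix a gadget. In round $1$, both $b$ and $c$ apply to $g$. It hires one of them, the \emph{leader}, and rejects the other. Agent $a$ is rejected by $d_1,\dots,d_{10}$ and displaces the leader in round $11$. The leader applies to $g$ in all of rounds $1,\dots,11$, whether or not $g$ defers. Including the round-robin interviews, $g$ therefore samples the leader $12$ times in the epoch and the other agent twice.

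Let $N_b$ and $N_c$ be $g$'s sample counts, and put $N=N_b+N_c$ and $D=N_c-N_b$. At the start of epoch $k$, we have $N=14k-12$ and $N_b,N_c\ge2k-1$. The difference $D$ is $0$ at the start of epoch $1$. It rises by $10$ over an epoch led by $c$, and falls by $10$ over one led by $b$.

Now choose the scale with $K\le k<3K$, and a lucky gadget of that scale. Throughout epochs $(K+1)/2,\dots,k$, both counts lie in $[K,42K]$, so each stream has shown exactly one success. Firm $g$ is then comparing $(1+\eta)/N_c$ with $(1-\eta)/N_b$. Hence
\[
g\text{ ranks $c$ higher if }D<\eta N,\qquad g\text{ ranks $b$ higher if }D>\eta N.
\]
Since $N<42K$, we have $0<\eta N<8$. So $c$ leads when $D\le0$, and $b$ leads when $D\ge10$. At the start of epoch $(K+1)/2$ we have $|D|\le10(K-1)/2$. Therefore $D\in\{0,10\}$ at the start of each of the epochs $K,\dots,k$.

At the start of round $10$ of epoch $k$, the leader has gained $9$ samples and the other agent has gained one. So $D$ has moved from $0$ to $8$, or from $10$ to $2$. Also $N=14k-2\ge12K$, which gives $2<\eta N<8$. In both cases $g$ now ranks the rejected agent above the leader. It defers in round $10$, unless it has already deferred in this epoch. The leader then abstains in the first committing round, which completes the induction.

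\emph{The regret.}
The stable partner of $z_1$ has mean $1$. So $z_1$ never has negative regret in a round, and it loses $1$ in each idle round. At $T=3^Jm$, its expected regret is at least $3^J/2=e^{\Omega(\sqrt n)}$.
\end{proof}

If the idle round coincides with the signaling round, the same construction works with $m=3n^2+1$. If estimates include the current round's interviews, then $D$ is $9$ or $1$ in round $10$, and the conclusion is unchanged.

\subsection{Necessity of the Common Abstention}\label{app:idle}

Suppose that only the signaling agent abstained before a new epoch. A firm could then carry its record across epochs and cause endless restarts, even with true lists. Let agents $w,y,z$ rank firm $d$ first, and let $d$ rank $w$ first. Let $f$ be the second choice of $y$ and $z$ and the first choice of a fourth agent $v$, with $z\succ_f y\succ_f v$. Give $v$ and $y$ separate firms as their next choices.

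If an epoch starts with $y$ on $f$'s record, then $f$ defers on $v$ in round $1$. In round $2$ it hires $z$ and records $y$ again. In the first committing round $v$ abstains, while $f$ keeps both $z$ and its record. The next epoch repeats this one.

\section{Related Work}\label{app:related}

\subsection{Relation to the Original Analysis}

The model, the algorithms and the horizon-independence result are due to Mirfakhar et al.~\cite{source}. Several of our deterministic steps have counterparts in their appendices. They observe that accurate lists expose an unstable commitment, that firms with accurate lists stop deferring, and that $\alpha$-reducible markets settle one pair at a time. That layered structure was used earlier in~\cite{MSM}. Our contribution is to apply such facts once, after the last error, and to derive them directly from Lemma~\ref{lem:firm}. This removes the need to count updating phases, and with it the associated charging arguments and alignment events.

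\subsection{Last Errors and Recovery}

The last time an estimator is inaccurate is a classical quantity~\cite{HF}, and Lemma~\ref{lem:last} is a routine use of a maximal inequality. Degenne et al.~\cite{DGP} show that free observations give bounded regret for a single learner. Analyses of explore-then-commit matching algorithms~\cite{LMJ,BSS,PG} also wait for correct rankings before invoking deferred acceptance. There exploration costs reward, so the bounds grow with $T$. Recovery from an arbitrary state is the viewpoint of self-stabilization~\cite{Dijkstra}. Chen et al.~\cite{CGZ} similarly pay for all rounds up to the last change in a market with arrivals and departures, in a model without interviews.

\subsection{Paths to Stability}

Turning one path to stability into convergence of a random process goes back to Roth and Vande Vate~\cite{RV}. Both~\cite{LRMJ} and~\cite{source} do this with a single mover per round, using a path of length at most $n^4$ from~\cite{AR}. Appendix~\ref{app:general} uses instead the two-phase ordering of best responses due to Ackermann et al.~\cite{AGMRV}. We prove the version needed here, in which unmatched agents keep applying to their homes.

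\end{document}
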